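# Generalization and Exact Recovery in Shallow ReLU Networks of Arbitrary Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-hidden-layer ReLU networks with positive output weights, fitted without regularization to $n$ Gaussian samples in dimension $d$. The labels come from a teacher with $k$ hidden units, and neither the width nor the norm of the student is restricted. For every teacher with separated units, we prove that $kd$ samples, up to logarithmic factors, make the training loss control the test loss of all students at once. With label noise $\sigma$, least squares attains the parametric rate $\sigma^2kd/n$, up to logarithms and a term decaying as $n^{-3}$. For noiseless labels and a well-spread teacher, the worst interpolator has relative mean absolute error $(d/n)^2$, and interpolation identifies the teacher's weights exactly at a second threshold $n\approx kd^{3/2}$. Both results are sharp up to logarithms. For a single teacher unit we locate this threshold within a factor of two, and exactly for the absolute value activation.

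## 1 Introduction

A wide neural network can usually fit its training set in many ways, and most explanations of its test performance appeal to something that selects among these fits: a penalty, a small initialization, or the bias of an algorithm. Sarao Mannelli, Vanden-Eijnden and Zdeborová [1] studied a model in which no selection is needed. With quadratic activations and positive output weights, they argued that the zero-loss set shrinks to the teacher once the number of samples is comparable to the number of *teacher* parameters, however wide the student is.

That model is special. A quadratic network is a positive semidefinite matrix, so widths beyond $d$ add no new functions. ReLU networks keep gaining functions as they widen, and they form an infinite-dimensional class. We ask whether the phenomenon survives in this class. It does, but generalization and exact identification then occur at two different sample sizes.

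**Main contributions:** We keep the teacher-student setting of [1] and replace the square by the ReLU. The list below omits powers of $\log n$ and of the geometric parameters of the teacher defined in Sec. 2.

- For every separated teacher, including teachers much wider than $d$, and for $n\gtrsim kd$, the test loss of every student is bounded by its excess training loss, plus $\sigma^2kd/n$, plus a term proportional to $(kd/n)^3$.
- For noiseless labels and $n\gtrsim kd$, the worst interpolator has relative mean absolute error of order $(d/n)^2$.
- Above $n\approx kd^{3/2}$, every interpolator is obtained by splitting the teacher's units. Below this size, other interpolators exist.
- For $k=1$ the threshold is $\frac\pi3d^{3/2}/\sqrt{\log d}$ for the absolute value activation. For the ReLU it lies between this value and twice this value.

Sec. 2 defines the model. Sec. 3 treats the generalization error, Sec. 4 exact recovery, and Sec. 5 the consequences for training. The proofs are in the appendix.

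**Related works:** For quadratic activations, order $kd$ samples are known to suffice at every width [2, 3], and the extensive-width regime is analyzed in [4, 5]. The regularizing effect of a sign constraint is also known in sparse linear regression [6].

The closest result for ReLU networks is by Gamarnik, Kızıldağ and Zadik [7]. They show that positive output weights and a small training error bound the norm of the output layer, which gives width-independent generalization from polynomially many samples. Their bound is not adapted to a teacher, and gives neither the parametric rate nor identification. Recovery of a ReLU teacher from finite data has been proved with a norm penalty [8, 9], and approximate alignment with data augmentation [10].

For the population loss, Zhou, Ge and Jin [11] showed that a small loss forces student units close to teacher units. The decomposition in Lemma 2.1 and the use of test functions come from their work. The cubic dependence of the loss on the angles appears there and in [12]. Separating ridge functions by their high frequencies is also a known device [13]. Our main tool is a test function that detects all angular scales at once and has norm only about $\sqrt k$.

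Finally, we take from [1] the idea of examining the extremal rays of the cone spanned by the inputs after reflection into a hemisphere. There the rays are counted with a formula of Cover and Efron [14], which changes behavior at $n=2d$ and describes a cone conditioned to be proper. Reflection into a fixed hemisphere gives a different model [15], in which we find that all inputs remain extremal much longer. We use no theorem of [1].

## 2 Problem formulation

Let $d\ge2$. The teacher and the student compute
$$
f_*(x)=\sum_{j=1}^k(w_j^*\cdot x)_+,\qquad f(x)=b\cdot x+\sum_{p=1}^m(w_p\cdot x)_+ .
$$
Positive output weights are absorbed into the hidden weights. The teacher is fixed, with $w_j^*\neq0$, and the width $m$ is arbitrary. Our upper bounds allow any linear term $b$, while our counterexamples have $b=0$.

The data are $n\ge3$ independent inputs $x_i\sim\mathcal N(0,I_d)$ with labels $y_i=f_*(x_i)+\sigma\xi_i$, where the $\xi_i$ are independent standard Gaussians. We write $\mathbb E$ for the population average, $\mathbb E_n$ for the sample average, and
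$$
L_n(f)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2 .
$$
When $\sigma=0$, an *interpolator* is a student with $L_n(f)=0$.

Put $u_j=w_j^*/|w_j^*|$ and $A=\sum_j|w_j^*|$, so that $\mathbb Ef_*=A/\sqrt{2\pi}$. For unit vectors, $\operatorname{dist}(u,u')=\sqrt{1-(u\cdot u')^2}$ is a metric on lines. The geometry of the teacher enters through
$$
\delta=\min_{j\ne l}\operatorname{dist}(u_j,u_l),\qquad \kappa=\Big\|\sum_ju_ju_j^T\Big\|_{\rm op},\qquad \Omega=\frac{\log n}{\delta},
$$
with $\delta=1$ if $k=1$. Always $1\le\kappa\le k$. Orthogonal teachers have $\delta=\kappa=1$. For large $d$, teachers with polynomially many i.i.d. Gaussian units typically have $\delta\ge1/2$ and $\kappa=O(1+k/d)$.

Throughout, $c$ and $C$ are positive absolute constants, and "with high probability" means with probability at least $1-C/n$.

Let $g_j=u_j\cdot x$, $s_j=\operatorname{sign}g_j$ and $s_0=1$. Assign each unit vector $w$ to a nearest teacher line, with index $j$ and distance $\theta=\theta(w)$. We *orient* $w$ by changing its sign, if necessary, so that $w\cdot u_j\ge0$. For oriented $w$ define
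$$
R_w(x)=(-s_j\,w\cdot x)_+ .
$$

**Lemma 2.1.** *The error $h=f-f_*$ of any student has the form*
$$
h(x)=\sum_{j=0}^ks_j\,v_j\cdot x+\int R_w(x)\,d\mu(w). \tag{1}
$$
*Here $\mu$ puts mass $|w_p|$ on the oriented direction of $w_p$. For $j\geq1$, $2v_j$ is the sum of the oriented weights assigned to $j$, minus $w_j^*$. With $\zeta=w-u_j$ we have $|\zeta|\le\sqrt2\,\theta$ and*
$$
0\le R_w\le|\zeta\cdot x|\,\mathbf 1\{|g_j|\le|\zeta\cdot x|\},\qquad \mathbb ER_w\le C\theta^2,\qquad \mathbb ER_w^2\le C\theta^3. \tag{2}
$$
*The total mass satisfies $|\mu|\le A+C\,\mathbb E|h|$.*

The sum in (1) has only $(k+1)d$ parameters. All the freedom that comes from the width is in the integral, and the integral is nonnegative.

## 3 Generalization Error of Arbitrarily Wide Students

Our first result requires only that the teacher's units be separated.

**Theorem 3.1.** *Suppose $n\ge\Omega^Ckd$. With high probability, every student of every width satisfies*
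$$
\mathbb E(f-f_*)^2\le4\big[L_n(f)-L_n(f_*)\big]_++\Omega^C\Big(\sigma^2\frac{kd}n+\Big(\frac{kd}n\Big)^3\sum_j|w_j^*|^2\Big).
$$

The first term vanishes for any student that fits the data as well as the teacher does, and in particular for any least-squares solution of width $m\geq k$. The term $\sigma^2kd/n$ is the rate of a regular model with $kd$ parameters. Thus the noise term pays only the factor $\Omega^C$ for unlimited width. The last term should be compared with $\sum_j|w_j^*|^2$, which is the order of the variance of $f_*$ for an orthogonal teacher.

For interpolators we can determine the worst error more precisely.

**Theorem 3.2.** *Let $\sigma=0$.*

*(a) If $n\ge(\kappa\Omega)^Ckd$, then with high probability every interpolator satisfies*
$$
\mathbb E|f-f_*|\le(\kappa\Omega)^C\Big(\frac dn\Big)^2A,\qquad \mathbb E(f-f_*)^2\le(\kappa\Omega)^C\Big(\frac dn\Big)^3A^2 .
$$

*(b) If $n\ge kd$ and $d\ge\Omega^2$, then with high probability some interpolator of width $2k$ satisfies*
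$$
\mathbb E|f-f_*|\ge c\Big(\frac d{n\log n}\Big)^2A,\qquad \mathbb E(f-f_*)^2\ge c\Big(\frac d{n\log n}\Big)^3\sum_j|w_j^*|^2 .
$$

Up to powers of $\kappa\Omega$, the bounds on the mean absolute error match, and those on the squared error match within a factor $k$. In particular, the $n^{-3}$ decay in Theorem 3.1 cannot be improved.

The upper bounds rest on one inequality. We show that $\sum_j|v_j|+\int\theta^{3/2}d\mu$ is at most about $\sqrt k\,\|h\|_2$. The same quantity, multiplied by $\sqrt{d/n}$, controls the sampling fluctuations of $h$. These fluctuations are therefore small relative to $h$ once $n$ exceeds $kd$.

## 4 Geometry of the Interpolators and Exact Recovery Threshold

With the ReLU, the zero-loss set never reduces to a single function, because a unit can be divided into pieces that are active on the same samples. The following definition allows for this ambiguity.

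A student is a *splitting* of the teacher if its nonzero weights can, after sign changes, be partitioned into groups $G_1,\dots,G_k$ such that
$$
\sum_{p\in G_j}w_p=w_j^*,\qquad (w_p\cdot x_i)(w_j^*\cdot x_i)\ge0\quad\text{for all }p\in G_j\text{ and all }i.
$$
Sign changes are allowed because $(w\cdot x)_+$ and $(-w\cdot x)_+$ differ by a linear function. Adding up the units in each group of a splitting returns the teacher's weights with no error.

**Theorem 4.1.** *Let $\sigma=0$.*

*(a) If $n\ge(\kappa\Omega)^Ckd^{3/2}$, then with high probability every interpolator is a splitting of the teacher.*

*(b) If $d\ge\Omega^2$ and $kd\le n\le kd^{3/2}/(48\kappa\log^2n)$, then with high probability some interpolator of width at most $n+k$ is not a splitting.*

Exact recovery therefore needs about $\sqrt d$ times more samples than the teacher has parameters. The exponent arises as follows. A unit can be tilted by an angle of about $d/n$ towards a chosen input while keeping its sign on all other inputs. The preactivation of the chosen input then moves by $d^{3/2}/n$. Hence the student can raise its output on any single sample lying within this distance of a teacher hyperplane. The $k$ slabs of this width cover the data when $kd^{3/2}/n$ is large.

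For one teacher unit we can also determine the logarithm.

**Theorem 4.2 (One teacher unit).** *Let $k=1$, $\sigma=0$ and $n=\lfloor\alpha d^{3/2}/\sqrt{\log d}\rfloor$, and consider students with $b=0$. Let $P_d$ be the probability that every interpolator is a splitting. As $d\to\infty$:*

- *if teacher and student use the activation $|z|$, then $P_d\to0$ for $0<\alpha<\pi/3$ and $P_d\to1$ for $\alpha>\pi/3$;*
- *if they use the ReLU, then $P_d\to0$ for $0<\alpha<\pi/3$ and $P_d\to1$ for $\alpha>2\pi/3$.*

## 5 Consequences for Training

Theorem 3.1 holds for all students simultaneously, so it applies to every iterate of any training algorithm, from any initialization.

It also applies, with vanishing first term, to every local minimum that has an idle unit $w_p=0$, by an observation of [16]. Indeed, let $r_i=f(x_i)-y_i$. Rescaling the student gives $\sum_ir_if(x_i)=0$, and switching on the idle unit along $w_j^*$ gives $\sum_ir_i(w_j^*\cdot x_i)_+\ge0$. Summing over $j$ and using convexity of the square yields $L_n(f)\le L_n(f_*)$.

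We do not prove that gradient descent reaches such a point. Our results determine what the student has learned when it does.

## A Proofs and Technical Lemmas

We write $\rho=d/n$ and let $Z$ be a standard Gaussian. We may assume that $n$ exceeds a large absolute constant.

The notation $X\lesssim Y$ means $X\le\Omega^{C}Y$, and $X\lesssim_\kappa Y$ means $X\le(\kappa\Omega)^{C}Y$. These implicit exponents do not depend on the exponent in the hypotheses of the theorems, which is chosen last. A quantity is *negligible* if it is $O(n^{-p})$ for every fixed $p$, uniformly in the other parameters. Under our hypotheses $k,d,\kappa,\Omega\le n$.

Besides standard concentration bounds, we use the following results.

**(F1)** [17, Theorem 1]. Let $\mathcal H$ be a class of functions bounded by $B$, whose Rademacher average on any $n$ points is at most $\mathcal R$. With probability $1-n^{-2}$, all $h\in\mathcal H$ satisfy
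$$\mathbb Eh^2\le2\mathbb E_nh^2+C\big(\mathcal R^2\log^3n+B^2\log n/n\big).$$

**(F2)** [18, Theorem 1]. If $(g_j)$ is a centered Gaussian vector with unit variances and covariance at most $\kappa I$, then for $F_j\ge0$,
$$\mathbb E\prod_jF_j(g_j)\le\prod_j\big(\mathbb EF_j(Z)^\kappa\big)^{1/\kappa}.$$

**(F3)** [19]. For smooth $F$ of a standard Gaussian vector and $p\ge2$, $\|F-\mathbb EF\|_p\le C\sqrt p\,\||\nabla F|\|_p$.

**(F4)** [20, Theorem 4.12 and Lemma 6.3]. Let $\phi(x,\cdot)$ be 1-Lipschitz and vanish at $0$. Composing a class with $\phi$ at most doubles its Rademacher average. Moreover, for independent random signs $\varepsilon_i$ and $p\ge1$,
$$
\Big\|\sup_h|(\mathbb E-\mathbb E_n)\phi(x,h(x))|\Big\|_p\le4\Big\|\sup_h\Big|\frac1n\sum_i\varepsilon_ih(x_i)\Big|\Big\|_p .
$$

**(F5)** Gordon's inequality, in the form of [21]. Let $G,\gamma,\chi$ have independent standard Gaussian entries, let $a,a'$ range over compact sets, and let $\Psi(a,a')$ be continuous. Then
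$$
\mathbb P\big(\min_a\max_{a'}[a'\cdot Ga+\Psi]\le0\big)\le2\,\mathbb P\big(\min_a\max_{a'}[\,|a|\,\gamma\cdot a'+|a'|\,\chi\cdot a+\Psi]\le0\big).
$$

### A.1 Proof of Lemma 2.1

Use $z_+=(z+|z|)/2$ and, for oriented $w$, the identity
$$
|w\cdot x|=s_j\,w\cdot x+2R_w(x). \tag{3}
$$
Collecting all linear terms in $v_0$ gives (1).

We have $|\zeta|^2=2(1-w\cdot u_j)\le2\theta^2$ and $R_w=(-|g_j|-s_j\zeta\cdot x)_+$, which gives the first bound in (2). In the plane of $w$ and $u_j$, the function $R_w$ is supported on two wedges of angle $\arcsin\theta$, where it is at most $\theta$ times the radius. This gives the moment bounds. Finally, $\mathbb Eh=(|\mu|-A)/\sqrt{2\pi}$. $\square$

### A.2 A test function for all angular scales

For $\epsilon\in[1/n,1/\Omega]$ define
$$
h_\epsilon=\sum_{j=0}^ks_jv_j\cdot x+\int_{\theta\ge\epsilon}R_w\,d\mu,\qquad N_\epsilon=\sum_{j=0}^k|v_j|+\int_{\theta\ge\epsilon}\theta^{3/2}d\mu .
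$$
By (2),
$$
\|h_\epsilon\|_2\le CN_\epsilon,\qquad \mathbb E|h-h_\epsilon|\le C\epsilon^2|\mu|,\qquad \|h-h_\epsilon\|_2\le C\epsilon^{3/2}|\mu|. \tag{4}
$$

**Lemma A.1.** *For every student and every such $\epsilon$ there is a function $\lambda(x)$ with*
$$
N_\epsilon\lesssim\mathbb E[\lambda h_\epsilon],\qquad \mathbb E\lambda^2\lesssim k. \tag{5}
$$
*If $k\epsilon\le1$, there is also a set $B$ such that $\|\lambda\mathbf 1_B\|_2$ is negligible and, outside $B$,*
$$
|\lambda|\lesssim_\kappa\epsilon^{-1/2},\qquad \lambda\ge\max_j(\epsilon^2+g_j^2)^{-1/4}-(\kappa\Omega)^C\sqrt k. \tag{6}
$$

*Proof.* **Step 1: high frequencies decouple the units.** Let $\operatorname{dist}(u,u')\ge\delta/2$, $\omega\ge\Omega$ and $|F|\le1$. Let $P$ be a product of at most two linear forms of norm at most one. Then
$$
\mathbb E\big[e^{i\omega u\cdot x}F(u'\cdot x)P(x)\big]\quad\text{is negligible.} \tag{7}
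$$
To see this, integrate first along the component of $u$ orthogonal to $u'$. This gives the bound $C(1+t^2)e^{-t^2/2}$, where $t=\omega\operatorname{dist}(u,u')\ge\frac12\log n$.

If $w$ is assigned to $j$, then $\operatorname{dist}(w,u_l)\ge\delta/2$ for all $l\ne j$. So (7), with $u=u_l$, applies to both $|w\cdot x|$ and $s_jw\cdot x$, and hence to $R_w$.

**Step 2: one frequency.** For $\operatorname{dist}(u,w)=\theta$, conditioning on $w\cdot x$ gives
$$
K_\omega(\theta):=\mathbb E[\cos(\omega u\cdot x)|w\cdot x|]=e^{-\omega^2/2}\,\Phi\big(\omega\sqrt{1-\theta^2}\big),\qquad \Phi(t)=e^{t^2/2}\,\mathbb E[|Z|\cos tZ].
$$
The function $a\mapsto\mathbb E|Z+a|=e^{-a^2/2}\mathbb E[|Z|e^{aZ}]$ has second derivative $c_0e^{-a^2/2}$, where $c_0=\sqrt{2/\pi}$. Its analytic continuation to $a=it$ is $\Phi(t)$. Hence, for $0<t\le\omega$,
$$
-\Phi'(t)=e^{t^2/2}\,\mathbb E[\sin(tZ)\operatorname{sign}Z]=c_0\int_0^te^{r^2/2}dr\ge c_0\frac{e^{t^2/2}-1}{t}\ge\frac{c_0\,t}{\omega^2}\big(e^{t^2/2}-1\big).
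$$
Integrate this bound and put $y=\omega^2\theta^2/2\le\omega^2/2$. For $\omega\ge2$ we obtain
$$
K_\omega(\theta)-K_\omega(0)\ge\frac{c_0}{\omega^2}\big(1-e^{-y}-ye^{-\omega^2/2}\big)\ge c\min(\theta^2,\omega^{-2}). \tag{8}
$$
Since $K_\Omega(1)=c_0e^{-\Omega^2/2}$, the last two displays also give
$$
-\mathbb E[|Z|\cos\Omega Z]\ge c\,\Omega^{-2},\qquad \mathbb E[\sin(\Omega Z)\operatorname{sign}Z]\ge c\,\Omega^{-1}. \tag{9}
$$

**Step 3: detecting the integral.** Set
$$
\psi(t)=\int_\Omega^\infty\cos(\omega t)\,\omega^{-1/2}e^{-\epsilon\omega}d\omega,\qquad \lambda_0=\beta+\sum_{j=1}^k\psi(g_j),\qquad \beta=-\frac{\mathbb E[\psi(Z)|Z|]}{c_0}.
$$
The same integral taken over $(0,\infty)$ equals $\sqrt\pi\operatorname{Re}(\epsilon-it)^{-1/2}$. Therefore
$$
(\epsilon^2+t^2)^{-1/4}-2\sqrt\Omega\le\psi(t)\le2(\epsilon^2+t^2)^{-1/4}+2\sqrt\Omega. \tag{10}
$$
In particular $\mathbb E\psi(Z)^2\le C\Omega$ and $\beta^2\le C\Omega$. The weight $\omega^{-1/2}e^{-\epsilon\omega}$ has total mass at most $2\epsilon^{-1/2}$, so $|\psi|\le2\epsilon^{-1/2}$ and (7) extends to $\psi$.

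By parity, $\mathbb E[\lambda_0x]=0$. By (7) and the choice of $\beta$, $\mathbb E[\lambda_0s_jx]$ is negligible for $j\geq1$. Thus (3) gives, up to a negligible error,
$$
2\,\mathbb E[\lambda_0R_w]=\int_\Omega^\infty\big(K_\omega(\theta)-K_\omega(0)\big)\omega^{-1/2}e^{-\epsilon\omega}d\omega .
$$
The integrand is nonnegative by (8). For $\theta\ge\epsilon$, keep only the range $[\omega_1,2\omega_1]$, where $\omega_1=\max(\Omega,1/\theta)$. Since $\omega_1\le\min(1/\epsilon,\Omega/\theta)$, we get
$$
\mathbb E[\lambda_0R_w]\ge c\,(\theta/\Omega)^{3/2}. \tag{11}
$$

**Step 4: detecting the vectors $v_j$.** Let $e_0$ be the direction of $v_0$. For $j\ge1$, let $e_j$ be the direction of the component of $v_j$ orthogonal to $u_j$. The direction of a zero vector is taken to be zero. Set
$$
\lambda_1=e_0\cdot x+\sum_{j=1}^k\Big[\sin(\Omega g_j)\,e_j\cdot x-\operatorname{sign}(v_j\cdot u_j)\cos(\Omega g_j)\Big].
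$$
Parity, (7) and (9) give $\mathbb E[\lambda_1s_jv_j\cdot x]\ge c\,\Omega^{-2}|v_j|$ for $0\le j\le k$. In $\mathbb E[\lambda_1R_w]$, only the summand to which $w$ is assigned is not negligible. By Cauchy–Schwarz and (2), $|\mathbb E[\lambda_1R_w]|\le C\theta^{3/2}$ for $\theta\ge\epsilon$.

Take $\lambda=\lambda_0+\Omega^{-2}\lambda_1$. Since $\Omega$ is large, these bounds and (11) give $\mathbb E[\lambda h_\epsilon]\ge c\,\Omega^{-4}N_\epsilon$. Terms of $\lambda$ attached to different teacher units have negligible inner products by (7), so $\mathbb E\lambda^2\le Ck\Omega$. This proves (5).

**Step 5: pointwise bounds.** Let $t$ be either $-1/(2\sqrt{k\Omega})$ or $\frac12\sqrt{\epsilon/\Omega}$. In both cases $t\psi\le1$ and $kt^2\mathbb E\psi(Z)^2\le C$. The mean $\mathbb E\psi(Z)$ is negligible. Using (F2) and $e^z\le1+z+z^2$ for $z\le1$, we find for every $J\subseteq\{1,\dots,k\}$
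$$
\mathbb E\exp\Big(\frac t\kappa\sum_{j\in J}\psi(g_j)\Big)\le\big(\mathbb Ee^{t\psi(Z)}\big)^{|J|/\kappa}\le C .
$$
Hence $t\sum_{j\in J}\psi(g_j)\le\kappa\log^2n$ outside a set of negligible probability. Apply this to the full index set and to each set with one index removed. Together with (10), this gives (6) for $\lambda_0$.

Next,
$$
\nabla\lambda_1=e_0+\sum_jc_j(x)u_j+\sum_j\sin(\Omega g_j)e_j,\qquad |c_j(x)|\le\Omega(1+|e_j\cdot x|).
$$
The first sum has $L^p$ norm at most $C\Omega\sqrt{\kappa kp}$. Coordinate $r$ of the second sum is centered, and its gradient has norm at most $\Omega(\kappa\sum_je_{jr}^2)^{1/2}$. Applying (F3) to each coordinate and summing the squares bounds the second sum by $C\Omega\sqrt{\kappa kp}$ as well.

Since $\mathbb E\lambda_1$ is negligible, (F3) now gives $\|\lambda_1\|_p\le Cp\,\Omega\sqrt{\kappa k}$. With $p=\log^2n$, we get $|\lambda_1|\lesssim_\kappa\sqrt k$ outside a set of negligible probability.

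Let $B$ be the union of the exceptional sets. Then (6) holds outside $B$, and $\|\lambda\mathbf 1_B\|_2$ is negligible because $\|\lambda\|_4\le n^C$. $\square$

### A.3 Uniform control of the sampling error

Let $\bar\theta=\max(\theta,\rho)$, $V=\sum_{j=0}^k|v_j|$ and $\bar N=V+\int\bar\theta^{3/2}d\mu$.

**Lemma A.2.** *Fix $\phi$ as in (F4). With high probability, every function of the form (1), with any $v_j$ and any finitely supported $\mu\geq0$, satisfies*
$$
\Big|\frac1n\sum_i\xi_ih(x_i)\Big|\lesssim\sqrt\rho\,\bar N,\qquad |(\mathbb E-\mathbb E_n)\phi(x,h(x))|\lesssim\sqrt\rho\,\bar N, \tag{12}
$$
$$
\mathbb Eh^2-2\mathbb E_nh^2\lesssim\rho\Big(V+\int\bar\theta\,d\mu\Big)^2. \tag{13}
$$

*Proof.* Let $\mathcal D$ consist of the functions $s_j\,e\cdot x$ with $|e|=1$ and the functions $R_w/\bar\theta^{3/2}$. Then $h/\bar N$ lies in the convex hull of $\mathcal D$. Let $p=\log n$. By (F4) and Markov's inequality, (12) follows from
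$$
\Big\|\sup_{\varphi\in\mathcal D}\Big|\frac1n\sum_i\varepsilon_i\varphi(x_i)\Big|\Big\|_p\lesssim\sqrt\rho, \tag{14}
$$
where the $\varepsilon_i$ are either random signs or standard Gaussians.

Put $\ell=\log^2n$, and let $X_I$ be the matrix with rows $x_i$, $i\in I$. By the Gaussian operator norm bound, Chernoff's bound and union bounds, the following hold outside an event of probability $e^{-c\ell^2}$:
$$
\|X_I\|_{\rm op}\le\sqrt d+\ell\sqrt{|I|}\ \text{ for all }I,\qquad \#\{i:|u_j\cdot x_i|\le t\}\le\ell^2nt\ \text{ for all }j\text{ and }t\ge1/n .
$$
For a unit vector $e$ and $I=\{i:|e\cdot x_i|\ge2\ell\}$, the first bound gives $|X_Ie|\le\sqrt d+|X_Ie|/2$, so $|X_Ie|^2\le4d$.

Take $e=\zeta/|\zeta|$ in (2). A sample outside $I$ contributes to $\mathbb E_nR_w^2$ only if $|u_j\cdot x_i|\le3\ell\bar\theta$. Therefore
$$
\mathbb E_nR_w^2\le2\theta^2(4\rho+12\ell^5\bar\theta)\lesssim\bar\theta^3 .
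$$
Also $\mathbb E_n(e\cdot x)^2\le4\ell^2$. Given such inputs, each average in (14) is sub-Gaussian with variance proxy $\lesssim1/n$.

For each $j$, the values $\varphi(x_i)$ are $n^C$-Lipschitz in $e$ or $w$. So $\mathcal D$ can be replaced by a net of size $n^{Cd}$, and the sub-Gaussian maximal inequality gives the bound in (14). The exceptional event contributes at most $n^Ce^{-c\ell^2/(2p)}$ by Cauchy–Schwarz, which is negligible.

For (13), use the functions $s_j\,e\cdot x$ and $R_w/\bar\theta$, multiplied by the indicator of the ball $|x|\le\sqrt d\log n$. They are bounded by $\sqrt{2d}\log n$. Divide them into $O(k\log n)$ families according to their type, the index $j$, and the dyadic range of $\bar\theta$.

Since $R_w(x)$ is a 1-Lipschitz function of $\zeta\cdot x$ that vanishes at zero, (F4) bounds the Rademacher average of each family by $C\sqrt\rho\log n$, on any $n$ points. By the bounded differences inequality, taking the union costs a factor $C\sqrt{\log n}$. Taking the convex hull costs nothing.

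Now apply (F1) and rescale. The part of the population average outside the ball is negligible, since each function is at most $\sqrt2|x|$ in absolute value. $\square$

### A.4 Proof of Theorem 3.1

Let $E=\|h\|_2$. Since $A^2\le k\sum_j|w_j^*|^2$, we may assume $E\ge\rho^{3/2}A$. Lemma 2.1 gives $|\mu|\le A+CE$. By (4), (5) with $\epsilon=\rho$, and Cauchy–Schwarz,
$$
\bar N\lesssim\sqrt k\,\big(E+\rho^{3/2}|\mu|\big)\lesssim\sqrt k\,E .
$$
Hölder's inequality gives $\int\bar\theta\,d\mu\le\bar N^{2/3}|\mu|^{1/3}$. Moreover,
$$
\mathbb E_nh^2=L_n(f)-L_n(f_*)+\frac{2\sigma}n\sum_i\xi_ih(x_i).
$$
Inserting these facts into (12) and (13), we obtain
$$
E^2-2\big[L_n(f)-L_n(f_*)\big]_+\lesssim\sigma\sqrt{k\rho}\,E+k\rho E^2+\rho\,(kA)^{2/3}E^{4/3}.
$$
By the hypothesis on $n$, the middle term, including its implicit factor, is at most $E^2/6$. By Young's inequality, the other two terms are at most $E^2/3+\Omega^C(\sigma^2k\rho+\rho^3k^2A^2)$. Rearrange, and use $A^2\le k\sum_j|w_j^*|^2$ again. $\square$

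### A.5 Proof of Theorems 3.2(a) and 4.1(a)

Take $\epsilon=\Lambda\rho$ with $\Lambda=(\kappa\Omega)^{C_1}$, where $C_1$ is fixed below. The hypothesis on $n$ ensures $\epsilon\le1/(k\Omega)$. By (4), the set $B$ of Lemma A.1 contributes a negligible multiple of $N_\epsilon$ to $\mathbb E[\lambda h_\epsilon]$, so it can be discarded.

**Error bounds.** Let $f$ be an interpolator. From (4)–(6), and from (12) with $\phi(x,z)=|z|$,
$$
N_\epsilon\lesssim_\kappa\epsilon^{-1/2}\big(\mathbb E|h|+\epsilon^2|\mu|\big),\qquad \mathbb E|h|\lesssim\sqrt\rho\,\big(N_\epsilon+\epsilon^{3/2}|\mu|\big).
$$
Hence $N_\epsilon\lesssim_\kappa\Lambda^{-1/2}N_\epsilon+\epsilon^{3/2}|\mu|$. For $C_1$ large enough, the first term is absorbed into the left side. With (4), this gives
$$
\mathbb E|h|\lesssim_\kappa\epsilon^2|\mu|,\qquad \|h\|_2\lesssim_\kappa\epsilon^{3/2}|\mu|.
$$
The first bound, the hypothesis on $n$ and $|\mu|\le A+C\mathbb E|h|$ imply $|\mu|\le2A$. This proves Theorem 3.2(a).

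**Exact recovery.** Define
$$
\tau=2\epsilon\sqrt d\log n,\qquad S=\{x:\min_j|g_j|\le\tau\},\qquad \phi(x,z)=\begin{cases}z_+,&x\in S,\\ |z|,&x\notin S.\end{cases}
$$
With high probability, all $|x_i|\le\sqrt d\log n$. Then (2) shows that $R_w(x_i)=0$ whenever $\theta<\epsilon$ and $x_i\notin S$. An interpolator satisfies
$$
h_\epsilon(x_i)=-\int_{\theta<\epsilon}R_w(x_i)\,d\mu ,
$$
which is nonpositive, and is zero for $x_i\notin S$. Thus $\mathbb E_n\phi(x,h_\epsilon)=0$.

We have $k\tau=2\Lambda kd^{3/2}\log n/n$. The hypothesis on $n$ makes this small enough that the second bound in (6) gives $\lambda>0$ on $S\setminus B$. Consequently $\lambda h_\epsilon\le|\lambda|\,\phi(x,h_\epsilon)$ outside $B$. By (5), (6) and (12),
$$
N_\epsilon\lesssim_\kappa\epsilon^{-1/2}\,\mathbb E\phi(x,h_\epsilon)\lesssim\Lambda^{-1/2}N_\epsilon .
$$
For $C_1$ large enough, this forces $N_\epsilon=0$.

So all $v_j$ vanish, and the oriented weights assigned to $j$ sum to $w_j^*$. Interpolation now reads $\int R_w(x_i)\,d\mu=0$, so every student unit has $R_w(x_i)=0$ for every $i$. This is the sign condition in the definition of a splitting. $\square$

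### A.6 Proof of Theorems 3.2(b) and 4.1(b)

Write $g_{ij}=u_j\cdot x_i$, and set
$$
I_j=\{i:|g_{ij}|\le\rho/4\},\qquad t=\frac{\rho}{4\log n}.
$$
Since $\mathbb E|I_j|\le d/5$ and $d\ge\log^2n$, we have $|I_j|\le d/2-1$ for all $j$, up to a negligible probability. Given $(g_{ij})_i$, the components of the inputs orthogonal to $u_j$ are independent standard Gaussians.

**Error bounds.** Choose a unit vector $\nu_j$ orthogonal to $u_j$ and to the inputs indexed by $I_j$, as a function of these vectors. For $i\notin I_j$, the variable $\nu_j\cdot x_i$ is conditionally standard Gaussian, so it is at most $\log n$ in absolute value, up to a negligible probability. Hence $t|\nu_j\cdot x_i|<|g_{ij}|$ for all $i$ and $j$.

The student with weights $\frac12|w_j^*|(u_j\pm t\nu_j)$ has error
$$
h(x)=\frac12\sum_j|w_j^*|\,\big(t|\nu_j\cdot x|-|g_j|\big)_+ ,
$$
which vanishes on the data. Each positive part has mean at least $ct^2$ and second moment at least $ct^3$. All summands are nonnegative, so Theorem 3.2(b) follows.

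**Each sample can be flipped alone.** By (F2) and $\mathbb P(|Z|\ge z)\le e^{-z/2}$,
$$
\mathbb P\big(\min_j|g_j|\ge t\sqrt d/2\big)\le\exp\Big(-\frac{kd^{3/2}}{16\kappa n\log n}\Big)\le n^{-3}.
$$
So with high probability each $i$ has an index $j(i)$ with $|g_{i\,j(i)}|<t\sqrt d/2$.

For every pair $(i,j)$, project $x_i$ onto the orthogonal complement of $u_j$ and of the inputs indexed by $I_j\setminus\{i\}$. Let $\nu_{ij}$ be the direction of this projection. The complement has dimension at least $d/2$. As above, up to a negligible probability,
$$
\nu_{ij}\cdot x_i\ge\sqrt d/2,\qquad t|\nu_{ij}\cdot x_l|<|g_{lj}|\quad\text{for all }l\ne i .
$$
With $j=j(i)$, the vector $q_i=u_j-t\operatorname{sign}(g_{ij})\nu_{ij}$ therefore has the same sign as $u_j$ on every sample except $x_i$, where its sign is opposite. Setting $r_i=|q_i\cdot x_i|>0$, we get
$$
(q_i\cdot x_l)_+=\mathbf 1\{g_{lj}>0\}\,q_i\cdot x_l+r_i\,\mathbf 1\{l=i\}. \tag{15}
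$$

**The interpolator.** Consider the student with weights
$$
\eta\frac{y_i}{r_i}q_i\quad(i\le n),\qquad (1-\eta)w_j^*-\eta\sum_{i:\,j(i)=j}\frac{y_i}{r_i}q_i\quad(j\le k).
$$
For small $\eta>0$, the last $k$ weights have the same signs on the data as the teacher's. By (15) and $y_i\geq0$, the output at $x_l$ is $(1-\eta)y_l+\eta y_l=y_l$.

Some label $y_i$ is positive with probability at least $1-2^{-n}$. The corresponding unit disagrees in sign with $u_{j(i)}$ on exactly one sample. On the other hand, a sample separates two distinct vectors among $\pm u_1,\dots,\pm u_k$ with probability at least $\delta/\pi$, and $n\delta\ge\log^2n$. So with high probability any two of these vectors disagree on at least two samples. The unit therefore matches none of them, and the student is not a splitting. $\square$

### A.7 Proof of Theorem 4.2

Let $u=u_1$ and $a_l=|u\cdot x_l|$. Write the reflected inputs as
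$$
\hat x_l=\operatorname{sign}(u\cdot x_l)\,x_l=a_lu-z_l .
$$
The $z_l$ are standard Gaussian in $u^\perp$ and independent of $a=(a_l)$. The tilts that preserve all signs form the set
$$\mathcal P=\{\zeta\in u^\perp:z_l\cdot\zeta\le a_l\text{ for all }l\}.$$

**Claim.** *Fix a unit vector $e\in u^\perp$ and a constant $\vartheta>0$, and put $t=\vartheta\pi\rho/\sqrt3$. Up to a probability exponentially small in $d$, the hyperplane $e\cdot\zeta=t$ meets the interior of $\mathcal P$ if $\vartheta<1$, and misses $\mathcal P$ if $\vartheta>1$.*

Let $\gamma\in\mathbb R^n$ and $\chi\in u^\perp$ be independent standard Gaussian vectors. For $r\ge t$ put
$$
T_r=\{\zeta\in u^\perp:e\cdot\zeta=t,\ |\zeta|=r\},\qquad Q(r)=|(r\gamma-a)_+|,\qquad M(r)=\max_{\zeta\in T_r}\chi\cdot\zeta .
$$
As $r\to0$, we have $\mathbb E(\gamma_1-a_1/r)_+^2\sim c_0r\,\mathbb EZ_+^3/3=2r/(3\pi)$. Hence, for $r=\pi\rho v$ with $v$ fixed,
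$$
\frac{Q(r)}{r\sqrt d}\to\sqrt{\frac{2v}3},\qquad \frac{M(r)}{r\sqrt d}\to\sqrt{1-\frac{\vartheta^2}{3v^2}}. \tag{16}
$$
Deviations of fixed size have probability exponentially small in $d$, by Bernstein's inequality and Gaussian concentration. The second limit is uniform in $v$. Below, $q$ ranges over the nonnegative unit vectors of $\mathbb R^n$.

Suppose $\vartheta<1$, and take $v=1$. Apply (F5) to
$$\min_q\max_{\zeta\in T_r}\sum_lq_l(a_l-z_l\cdot\zeta).$$
The auxiliary value is at least $M(r)-Q(r)$, which is positive by (16). So the original value is positive. The minimax theorem, applied to the simplex and the convex hull of $T_r$, gives a point satisfying all the constraints strictly.

Suppose $\vartheta>1$. Apply (F5) to
$$\min_\zeta\max_q\sum_lq_l(z_l\cdot\zeta-a_l),$$
where $e\cdot\zeta=t$ and $|\zeta|\le R$. On the event $Q(t)>0$, the auxiliary value is $\min_{t\le r\le R}[Q(r)-M(r)]$. For all $v>0$,
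$$\frac{2v}3+\frac{\vartheta^2}{3v^2}\ge\vartheta^{2/3}>1.$$
Since $Q(r)/r$ is nondecreasing, (16) on a finite grid of values of $v$ shows that the auxiliary value is positive for all $R$. Letting $R\to\infty$ proves the claim.

For each $i$, apply the claim to the other $n-1$ samples with $e=z_i/|z_i|$, and take a union bound. In probability, $|z_i|\sim\sqrt d$ uniformly in $i$, and $\max_ia_i\sim\sqrt{3\log d}$. Moreover,
$$
\frac{\pi\rho}{\sqrt3}\sqrt d\sim\frac{\pi}{3\alpha}\sqrt{3\log d}.
$$

**Case $\alpha<\pi/3$.** Taking $\vartheta<1$ close to one, we find for every $i$ a vector $u+\zeta$ that flips the sign of sample $i$ alone. The construction following (15) gives an interpolator that is not a splitting. It also applies to $|z|$, with $\operatorname{sign}g_{lj}$ in place of the first indicator in (15) and $2r_i$ in place of $r_i$.

**Case $\alpha>\pi/3$, activation $|z|$.** Let $i$ maximize $a_i$, and let $\mathcal C$ be the cone spanned by the other $\hat x_l$. Take $\vartheta>1$ close to one. Since $\mathcal P$ is convex and contains $0$, the claim shows that $w\cdot\hat x_i>0$ for every $w$ in the dual cone of $\mathcal C$ with $w\cdot u>0$.

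With probability tending to one, the dual cone has no other nonzero element. Otherwise, since it contains $u$, it would contain a nonzero vector of $u^\perp$. The $z_l$ with $l\ne i$ would then lie in a half-space, which has vanishing probability by Wendel's theorem [22] because $n/d\to\infty$.

Thus $\hat x_i$ is interior to $\mathcal C$, and $\hat x_i=\sum_{l\ne i}c_l\hat x_l$ with all $c_l>0$. An interpolator has $f(\hat x_l)=w_1^*\cdot\hat x_l$ for all $l$, so
$$
f(\hat x_i)=\sum_{l\ne i}c_lf(\hat x_l).
$$
Every unit therefore attains equality in the triangle inequality, and has a constant weak sign on the $\hat x_l$. After sign changes, the sum of the weights agrees with $w_1^*$ on the data, which span $\mathbb R^d$. The student is a splitting.

**Case $\alpha>2\pi/3$, ReLU.** Apply the same argument to the $(\frac12+o(1))n$ samples with positive label, using subadditivity of $z_+$. Each unit has a constant weak sign on these samples. On the remaining samples its preactivation is nonpositive, because their labels vanish. By Wendel's theorem, with probability tending to one no nonzero weight is nonpositive on all the samples. Hence every nonzero unit has the teacher's signs, and the weights sum to $w_1^*$. $\square$
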